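\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,tcolorbox,tikz}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\p}{\mathsf{P}}
\newcommand{\np}{\mathsf{NP}}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1.}}

\title{On the Approximability of the Fair $k$-Center Problem on Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fair $k$-center problem asks for a prescribed number of centers from each of several disjoint groups of points, so that the largest distance from a point to its nearest center is minimized. In general metrics the best polynomial-time approximation factor is $3$, unless $\p=\np$. On the real line the factor $2.5$ is achievable, and on trees the unconstrained problem can be solved exactly, so one may expect that simple metrics allow a better guarantee. We show that trees do not. When the number of groups is part of the input, it is $\np$-hard to approximate fair $k$-center within a factor $3-\epsilon$, for any $\epsilon>0$, on unweighted trees of bounded degree, even if all groups have bounded size and all requirements are positive. The previously known lower bound for tree metrics was $2-\epsilon$.

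The hardness also holds on edge-weighted trees of maximum degree three and bounded doubling dimension, when every group has exactly three points and one center must be chosen from each. Group size three cannot be lowered: for groups of at most two points we give a $2$-approximation on tree metrics, and show that this factor is optimal unless $\p=\np$. This determines the approximation threshold on tree metrics for every bound on the group size.
\end{abstract}

\section{Introduction}\label{sec:introduction}

In the $k$-center problem we select $k$ points of a metric space so that no point is far from a selected one. The problem has a polynomial-time $2$-approximation, and a smaller factor is not possible unless $\p=\np$~\citep{gonzalez,hs85}. When the centers serve as a summary of the data, one may also want each demographic group to receive a prescribed number of them. This is the fair $k$-center problem~\citep{kleindessner}. It has a polynomial-time $3$-approximation~\citep{chen,jones}. Building on a result of \citet{chuzhoy}, \citet{thejaswi} showed that the factor $3$ is optimal in general metrics, even when every group must be represented.

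That work concludes that a better factor can only come from structure in the metric, and names Euclidean and doubling metrics as candidates. There is some evidence in favor of this hope. On the real line, \citet{angelidakis} obtained a $2.5$-approximation for any number of groups, and the known lower bound is $2-\epsilon$~\citep{chen}. The next class to consider after the line is that of trees, which are the metrics of taxonomies and other hierarchies. Trees are the standard easy case of location theory: unconstrained $k$-center is solved on them exactly, even in linear time~\citep{kariv,frederickson}. They are also contained in most graph classes for which one looks for better algorithms, such as planar graphs and graphs of bounded treewidth. To our knowledge, the best bounds for fair $k$-center on trees were the inherited ones, $2-\epsilon$ and $3$.

\xhdr{Technical challenges}
The reduction of \citet{chuzhoy} encodes each constraint by a point adjacent to all candidate centers that satisfy it. The resulting graph has many cycles, and on a tree their role must be taken over by the groups. This is easy in the supplier formulation, where candidate centers need not be served. In the center formulation it fails for a basic reason. Suppose that a point $c$ has a private candidate $b$ at distance $1$, and that opening $b$ is supposed to use up a unit of some group's requirement. If $b$ stays closed, a solution of radius $1$ must serve $b$ from a neighbor. That neighbor is within distance $2$ of $c$. So at radius $2$ the point $c$ is served for free. The example on the line~\citep{angelidakis} shows that this effect can really be used by an algorithm.

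\begin{tcolorbox}
\textbf{Question:} \emph{Can fair $k$-center be approximated within a factor smaller than $3$ in polynomial time on tree metrics, at least when the degree and the doubling dimension are bounded?}
\end{tcolorbox}

\xhdr{Our contributions}
Assuming $\p\neq\np$, and with the number of groups part of the input, the answer is negative. We prove the following.
($i$)~On unweighted trees of bounded degree, with groups of bounded size and positive requirements, it is $\np$-hard to distinguish optimum at most $1$ from optimum at least $3$ (Theorem~\ref{thm:trees}).
($ii$)~The factor $3$ remains optimal on edge-weighted trees of maximum degree three and bounded doubling dimension, when each group has three points and requirement one (Theorem~\ref{thm:one}).
($iii$)~On tree metrics with groups of at most two points, the optimal factor is $2$ (Theorem~\ref{thm:two}).
Thus, on trees, group requirements move the threshold from $1$ all the way to its value in general metrics.

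Our reduction does not try to stop a neighbor of $b$ from serving $c$. It controls \emph{which} neighbor does so. We use a six-vertex gadget, called a leg, in which blocking two vertices forces two others to be opened. One of these blocks the next leg of a chain, and the other records the event in a group of our choice. A leg behaves in this way only if no center is near the vertex from which it hangs, and we call such a vertex dark. A first gap problem guarantees that a constant fraction of these vertices are dark. A second gap problem, encoded in the legs, cannot be solved as soon as any constant fraction of them are dark.

\medskip
Section~\ref{sec:problem} gives the definitions and the known results that we use. Section~\ref{sec:hardness} proves the two hardness theorems, and Section~\ref{sec:two} treats groups of size two. Section~\ref{sec:related} discusses related work, and Section~\ref{sec:conclusions} lists open problems.

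\section{Problem Definitions}\label{sec:problem}

\begin{definition}[The fair $k$-center problem]
An instance consists of a finite metric space $(U,d)$, a partition of $U$ into groups $G_1,\dots,G_t$, and integer requirements $0\le r_i\le |G_i|$ with sum $k\ge1$. A solution is a set $S\subseteq U$ with $|S\cap G_i|=r_i$ for all $i$. The goal is to minimize
\[
\cost(S):=\max_{u\in U}\ \min_{s\in S} d(u,s).
\]
The minimum is denoted by $\opt$. In the \emph{one-per-group} problem, all requirements equal $1$.
\end{definition}

A point of $S$ is \emph{open} and any other point is \emph{closed}. A set $S$ is \emph{admissible} if $|S\cap G_i|\le r_i$ for all $i$. Every admissible set extends to a solution, and adding centers does not increase the cost. Hence $\opt$ is also the minimum cost of an admissible set, and we work with admissible sets throughout the reductions.

\begin{definition}[Tree metrics and doubling dimension]
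A \emph{tree metric} is the shortest-path metric on a set of vertices of a tree with positive edge lengths. The tree is \emph{unweighted} if all lengths are $1$. A metric has \emph{doubling dimension} at most $\lambda$ if every ball can be covered by $2^\lambda$ balls of half the radius.
\end{definition}

In all our hard instances, every vertex of the tree is a data point. We reduce from two standard gap problems.

\begin{fact}[PCP theorem~\citep{almss,as}, in the form of \citet{feige}]\label{fact:sat}
There is a constant $0<\gamma<1$ for which the following is $\np$-hard. Given a CNF formula $\varphi$ with three distinct variables in each clause and five occurrences of each variable, distinguish the case that $\varphi$ is satisfiable (a \emph{yes-instance}) from the case that every assignment falsifies at least a $\gamma$ fraction of the clauses (a \emph{no-instance}).
\end{fact}

\begin{definition}[The label cover problem]
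An instance consists of a bipartite graph $(X,Y,E)$ without isolated vertices, finite alphabets $\Sigma$ and $\Gamma$, and a map $\pi_{xy}\colon\Sigma\to\Gamma$ for each edge $xy$. A labeling $\sigma\colon X\to\Sigma$, $\tau\colon Y\to\Gamma$ \emph{satisfies} the edge $xy$ if $\pi_{xy}(\sigma(x))=\tau(y)$.
\end{definition}

\begin{fact}[Parallel repetition~\citep{raz}, applied as in \citet{feige}]\label{fact:lc}
For every $\eta>0$ there are alphabets $\Sigma,\Gamma$, a constant $D$, and a polynomial-time map from formulas $\varphi$ as in Fact~\ref{fact:sat} to label cover instances over $\Sigma,\Gamma$ with the following properties. All degrees are at most $D$, and all vertices of $X$ have the same degree. If $\varphi$ is a yes-instance, some labeling satisfies all edges. If $\varphi$ is a no-instance, every labeling satisfies at most an $\eta$ fraction of the edges.
\end{fact}

\section{Hardness of Approximation}\label{sec:hardness}

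We first prove the gap between $1$ and $3$ on unweighted trees. We then transform the resulting instances so that every group has three points and requirement one.

\subsection{Unweighted trees regime}

\begin{theorem}\label{thm:trees}
There is a constant $B$ such that it is $\np$-hard to distinguish $\opt\le1$ from $\opt\ge3$ for fair $k$-center instances in which $U$ is the vertex set of an unweighted tree of maximum degree at most $B$, every group has at most $B$ points, and every requirement is at least $1$. Hence, assuming $\p\ne\np$, these instances have no polynomial-time $(3-\epsilon)$-approximation algorithm for any $\epsilon>0$.
\end{theorem}

\begin{proof}
The proof has five steps.
($i$)~We define a set of locations and show that, for a no-instance, every dense set of locations has a certain covering property (Claim~\ref{claim:dense}).
($ii$)~We construct the tree and the groups (Claim~\ref{claim:size}).
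($iii$)~We show that a yes-instance gives cost at most $1$ (Claim~\ref{claim:yes}).
($iv$)~We show that a no-instance gives cost at least $3$ (Claim~\ref{claim:no}).
($v$)~We remove the zero requirements (Claim~\ref{claim:positive}).

\xhdr{Locations}
Let $\gamma$ be as in Fact~\ref{fact:sat}, and fix the constants
\[
R:=\lceil 6/\gamma\rceil,\qquad \delta:=\gamma/12,\qquad \eta:=\delta^2/(32R).
\]
Given $\varphi$, let $(X,Y,E,\pi)$ be the label cover instance of Fact~\ref{fact:lc} for this $\eta$. A \emph{location} is a pair $a=(x,f)$ with $x\in X$ and $f\colon\Sigma\to\{1,\dots,R\}$. We write $x_a:=x$ and $\Sigma_a:=f^{-1}(1)$. Let $\Lambda$ be the set of locations. For $y\in Y$, let $N(y)$ be the set of neighbors of $y$, and let $\Lambda_y:=\{a\in\Lambda: x_a\in N(y)\}$.

We may assume that $|\Lambda|$ equals the number of literal occurrences in $\varphi$. Indeed, if $\varphi$ has $m$ clauses, replace $\varphi$ by $|X|R^{|\Sigma|}$ disjoint copies and the label cover instance by $3m$ disjoint copies. This preserves the properties in Facts~\ref{fact:sat} and~\ref{fact:lc}. Fix any bijection between locations and occurrences. From now on, each location is also an occurrence of a literal in a clause.

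A \emph{local labeling at $y$} is a map $\sigma\colon N(y)\to\Sigma$ such that $\pi_{xy}(\sigma(x))$ is the same for all $x\in N(y)$. Consider a family of pairs $(a,A)$ with $a\in\Lambda_y$ and $A\subseteq\Sigma$. We call it \emph{unavoidable at $y$} if it is nonempty and, for every local labeling $\sigma$ at $y$, it contains a pair $(a,A)$ with $\sigma(x_a)\in A$. Enlarging the sets $A$ keeps a family unavoidable.

\begin{claim}\label{claim:dense}
Suppose that $\varphi$ is a no-instance. Let $Z\subseteq\Lambda$ satisfy $|Z|\ge\delta|\Lambda|$, and let $s_a\in\Sigma$ be given for each $a\in Z$. Then there is $y\in Y$ such that
\[
\mathcal F_y:=\{(a,\Sigma_a\setminus\{s_a\}) : a\in Z\cap\Lambda_y\}
\]
is unavoidable at $y$.
\end{claim}
\begin{proof}
For $x\in X$, let $Z_x:=\{a\in Z: x_a=x\}$ and
\[
L_x:=\Sigma\setminus\bigcup_{a\in Z_x}\bigl(\Sigma_a\setminus\{s_a\}\bigr).
\]
Call $x$ \emph{good} if $|Z_x|\ge(\delta/2)R^{|\Sigma|}$. By averaging, at least a $\delta/2$ fraction of $X$ is good.

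Let $x$ be good. Every $a\in Z_x$ satisfies $|\Sigma_a\cap L_x|\le1$. For a uniformly random $f$, the variable $W:=|f^{-1}(1)\cap L_x|$ therefore satisfies $\Pr[W\le1]\ge\delta/2$. It is binomial, with mean $\mu=|L_x|/R$ and variance at most $\mu$. If $\mu\ge2$, Chebyshev's inequality gives
\[
\delta/2\le\Pr[W\le 1]\le\Pr\bigl[|W-\mu|\ge\mu/2\bigr]\le 4/\mu .
\]
So $\mu\le8/\delta$, which is also true if $\mu<2$. Thus $|L_x|\le 8R/\delta$ for every good $x$.

Suppose that no $\mathcal F_y$ is unavoidable. Let $y$ have a good neighbor. Then $\mathcal F_y$ is nonempty, so there is a local labeling $\sigma_y$ at $y$ with $\sigma_y(x)\in L_x$ for all $x\in N(y)$. Let $\tau(y)$ be the common value of $\pi_{xy}(\sigma_y(x))$. In particular, $L_x$ is nonempty for every good $x$. Label each good $x$ by a uniformly random element of $L_x$, and label the remaining vertices arbitrarily. An edge $xy$ with $x$ good is satisfied if $x$ receives $\sigma_y(x)$, which has probability at least $\delta/(8R)$. All vertices of $X$ have the same degree, so the expected fraction of satisfied edges is at least $\delta^2/(16R)>\eta$. This contradicts Fact~\ref{fact:lc}.
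\end{proof}

\xhdr{Selectors, options and checks}
We define three kinds of objects, in this order.
\begin{itemize}
\item A \emph{selector} is a pair $\kappa=(y,K)$ with $y\in Y$ and $K\subseteq\Lambda_y$, such that $\{(a,\Sigma_a):a\in K\}$ is unavoidable at $y$.
\item The \emph{options} of $\kappa=(y,K)$ are the triples $(\kappa,a,s)$ with $a\in K$ and $s\in\Sigma$. Such an option is \emph{located at} $a$. Let $n_\kappa\ge1$ be the number of options of $\kappa$.
\item A \emph{check} is a pair $(y,Q)$, where $y\in Y$ and $Q$ is a set of options located in $\Lambda_y$, such that $\{(a,\Sigma_a\setminus\{s\}):(\kappa,a,s)\in Q\}$ is unavoidable at $y$. The options in $Q$ may belong to any selectors. We say that the check \emph{contains} them.
\end{itemize}

\xhdr{The tree}
For every literal $\xi$ of every variable, create adjacent vertices $z_\xi$ and $h_\xi$. Join the vertices $z_\xi$ into a path, called the \emph{spine}. Every location $a$ is a vertex, adjacent to $h_\xi$ for the literal $\xi$ of which $a$ is an occurrence. We also write $h_a$ for this neighbor. Attach to $a$ a path $a\,p_a\,p'_a$ with two new vertices.

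A \emph{leg} $\ell$ at $a$ consists of six new vertices $c_\ell,b_\ell,u_\ell,w_\ell,v_\ell,v'_\ell$ and the edges
\[
a\,c_\ell,\qquad c_\ell b_\ell,\qquad b_\ell u_\ell,\qquad u_\ell w_\ell,\qquad b_\ell v_\ell,\qquad v_\ell v'_\ell .
\]
See Figure~\ref{fig:leg}. For each option $o$ located at $a$, we create a sequence of legs at $a$, called the \emph{chain} of $o$. It consists of a first leg, followed by one leg $\ell(o,C)$ for each check $C$ containing $o$, in any order. The graph obtained is a tree.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[every node/.style={circle,draw,inner sep=1pt,minimum size=7.5mm},x=1.5cm,y=1.05cm]
\node[fill=gray!30] (z) at (0,0) {$z_\xi$};
\node (h) at (1,0) {$h_\xi$};
\node (a) at (2,0) {$a$};
\node (p) at (2,1) {$p_a$};
\node[fill=gray!30] (pp) at (1,1) {$p'_a$};
\node[dashed] (c) at (3,0) {$c_\ell$};
\node (b) at (4,0) {$b_\ell$};
\node (u) at (5,0.6) {$u_\ell$};
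\node (w) at (6,0.6) {$w_\ell$};
\node (v) at (5,-0.6) {$v_\ell$};
\node[fill=gray!30] (vv) at (6,-0.6) {$v'_\ell$};
\draw (z)--(h)--(a)--(c)--(b)--(u)--(w);
\draw (a)--(p)--(pp);
\draw (b)--(v)--(vv);
\draw[dotted,thick] (z)--(0,1);
\draw[dotted,thick] (z)--(0,-1);
\end{tikzpicture}
\caption{A location $a$ with one of its legs. Shaded vertices are open in every solution, and each is at distance $3$ from $c_\ell$. The vertex $c_\ell$ cannot be opened.}\label{fig:leg}
\end{figure}

\xhdr{The groups}
The groups and their requirements are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llll}
& one group for each & members & requirement\\ \hline
(G1) & variable & $h_\xi$ for its two literals $\xi$ & $1$\\
(G2) & clause & $p_a$ for its three occurrences $a$ & $2$\\
(G3) & $x\in X$ & the locations $a$ with $x_a=x$ & $R^{|\Sigma|-1}$\\
(G4) & selector $\kappa$ & $b_\ell,u_\ell$ for the first leg $\ell$ of each option of $\kappa$ & $n_\kappa-1$\\
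(G5) & leg $\ell$ with a successor $\ell'$ in its chain & $v_\ell,\ b_{\ell'},\ u_{\ell'}$ & $1$\\
(G6) & check $C=(y,Q)$ & $w_{\ell(o,C)}$ for $o\in Q$ & $|Q|-1$\\
(G7) & leg $\ell$ & $c_\ell$ & $0$\\
(G8) & remaining vertex & that vertex & $1$
\end{tabular}
\end{center}
The remaining vertices in (G8) are the spine, all $p'_a$ and $v'_\ell$, the vertex $w_\ell$ of each first leg, and the vertex $v_\ell$ of the last leg of each chain. These groups partition the vertex set.

\begin{claim}\label{claim:size}
The instance can be constructed in polynomial time. The size of each group, and the size of the subtree hanging from each spine vertex, are bounded by an absolute constant.
\end{claim}
\begin{proof}
The quantities $R$, $D$ and $|\Sigma|$ are absolute constants. Each $\Lambda_y$ has at most $\lambda:=DR^{|\Sigma|}$ elements, and each location lies in at most $D$ of these sets. So a selector has at most $\lambda|\Sigma|$ options, and at most $\omega:=D2^\lambda|\Sigma|$ options are located at any one location. A check therefore contains at most $\lambda\omega$ options, and an option is contained in at most $D2^{\lambda\omega}$ checks. Each $h_\xi$ is adjacent to at most five locations. This gives the size bounds. The selectors and checks at each $y$ can be listed by examining a constant number of families and local labelings.
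\end{proof}

\begin{claim}\label{claim:yes}
If $\varphi$ is a yes-instance, some admissible set has cost at most $1$.
\end{claim}
\begin{proof}
Fix a satisfying assignment of $\varphi$ and a labeling $(\sigma,\tau)$ that satisfies all edges. The restriction of $\sigma$ to any $N(y)$ is a local labeling at $y$.

Open all vertices in (G8), and open $h_\xi$ for every true literal $\xi$. In each clause choose one occurrence of a true literal, and open $p_a$ for the other two occurrences $a$. Open a location $a$ exactly when $\sigma(x_a)\in\Sigma_a$. This respects (G1), (G2) and (G3).

For each selector $\kappa=(y,K)$, unavoidability gives an open location $a\in K$. Fix one such $a$ and call the option $(\kappa,a,\sigma(x_a))$ \emph{selected}. Each selector has exactly one selected option. For each option $o$ and each leg $\ell$ in its chain, open vertices as follows.
\begin{center}
\begin{tabular}{lll}
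state & condition on $o$ & vertices opened\\ \hline
busy & $o$ is selected & $v_\ell,\ w_\ell$\\
free & $o$ is not selected and its location is open & $u_\ell$\\
idle & the location of $o$ is closed & $b_\ell,\ w_\ell$
\end{tabular}
\end{center}

We verify the other groups. In a group (G4), the selected option contributes no center and each other option contributes one. In a group (G5), both legs have the same state, so exactly one member is open. For a check $C=(y,Q)$, unavoidability gives $o=(\kappa,a,s)\in Q$ with $\sigma(x_a)\in\Sigma_a\setminus\{s\}$. The location $a$ is open, and $o$ is not selected because $s\ne\sigma(x_a)$. Hence $\ell(o,C)$ is free and $w_{\ell(o,C)}$ is closed, which respects (G6). No $c_\ell$ is open. So the set is admissible.

It remains to see that every vertex is open or has an open neighbor. The vertices $z_\xi$, $p'_a$ and $v'_\ell$ are open, and they serve $h_\xi$, $p_a$ and $v_\ell$. For each location $a$, at least one of $h_a$ and $p_a$ is open. In an idle leg, $b_\ell$ and $w_\ell$ serve $c_\ell,b_\ell,u_\ell,w_\ell$. In a free or busy leg the location is open and serves $c_\ell$. The vertices $b_\ell,u_\ell,w_\ell$ are then served by $u_\ell$ in a free leg, and by $v_\ell$ and $w_\ell$ in a busy leg.
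\end{proof}

\begin{claim}\label{claim:no}
If $\varphi$ is a no-instance, every admissible set has cost at least $3$.
\end{claim}
\begin{proof}
Distances are integers, so suppose for a contradiction that an admissible set $S$ has cost at most $2$. Call a location $a$ \emph{dark} if $a$, $h_a$ and $p_a$ are all closed.

\emph{Many locations are dark.}
By (G1), some truth assignment makes $\xi$ true whenever $h_\xi$ is open. The formula has $|\Lambda|/3$ clauses, so this assignment falsifies at least $\gamma|\Lambda|/3$ of them. In a falsified clause, $h_a$ is closed for all three occurrences $a$. By (G2), $p_a$ is also closed for at least one of them. By (G3), at most $|\Lambda|/R\le\gamma|\Lambda|/6$ locations are open. Hence at least $\gamma|\Lambda|/6=2\delta|\Lambda|$ locations are dark.

\emph{Chains at dark locations propagate.}
Call a leg $\ell$ \emph{blocked} if $b_\ell$ and $u_\ell$ are closed, and call an option \emph{triggered} if its first leg is blocked. By (G4), every selector has a triggered option. Let $\ell$ be a blocked leg at a dark location $a$. We make two observations.
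\begin{itemize}
\item The vertices within distance $2$ of $w_\ell$ are $w_\ell,u_\ell,b_\ell$. So $w_\ell$ is open.
\item The vertices within distance $2$ of $c_\ell$ are $a,h_a,p_a,b_\ell,u_\ell,v_\ell$ and the vertices $c_{\ell'}$ of the legs $\ell'$ at $a$. The latter are closed by (G7). So $v_\ell$ is open. By (G5), the successor of $\ell$, if there is one, is blocked.
\end{itemize}
By induction along the chain, we obtain:
\begin{equation}\label{eq:chain}
\text{if $o$ is triggered and located at a dark location, then $w_\ell$ is open for every leg $\ell$ of its chain.}
\end{equation}

\emph{The contradiction.}
Let $Z_1$ be the set of dark locations at which some triggered option is located, and let $Z_0$ be the set of the other dark locations. One of these sets has at least $\delta|\Lambda|$ elements.

Suppose that $|Z_0|\ge\delta|\Lambda|$. Apply Claim~\ref{claim:dense} to $Z_0$, with arbitrary labels $s_a$. For the resulting $y$, the pair $(y,Z_0\cap\Lambda_y)$ is a selector. It has a triggered option, and this option is located in $Z_0$. This contradicts the definition of $Z_0$.

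Suppose that $|Z_1|\ge\delta|\Lambda|$. For each $a\in Z_1$, choose a triggered option $o_a=(\kappa_a,a,s_a)$. Apply Claim~\ref{claim:dense} to $Z_1$ with these labels. For the resulting $y$, put $Q:=\{o_a:a\in Z_1\cap\Lambda_y\}$. Then $C=(y,Q)$ is a check. By \eqref{eq:chain}, all $|Q|$ members of its group are open. This contradicts (G6).
\end{proof}

\begin{claim}\label{claim:positive}
The instance can be modified so that all requirements are positive and Claims~\ref{claim:size}--\ref{claim:no} still hold.
\end{claim}
\begin{proof}
For each group $G$ with requirement $0$, extend the spine by a new vertex $z$, which forms its own group with requirement $1$. Attach a path $z\,g_1\,g_2\,g_3$, add $g_1,g_2,g_3$ to $G$, and give $G$ requirement $1$. An admissible set of cost at most $1$ extends to the new instance by opening $z$ and $g_2$ for each such $G$.

Conversely, let $S$ be admissible in the new instance with cost at most $2$. We may assume that $S$ contains the whole spine. For each modified group $G$, serving $g_3$ requires one of $g_1,g_2,g_3$ to be open, so no original member of $G$ is open. Any path from an original vertex to a new vertex passes through an original spine vertex, which is open. Hence the original vertices of $S$ form an admissible set of cost at most $2$ in the original instance.
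\end{proof}

Claim~\ref{claim:size} bounds the degrees and the group sizes. The theorem now follows from Fact~\ref{fact:sat} and Claims~\ref{claim:yes}--\ref{claim:positive}.
\end{proof}

\begin{remark}
The constant $B$ is very large, and we have not tried to reduce it. The number of groups is not bounded, and this is necessary unless $\p=\np$. For a constant number of groups, the usual dynamic program on trees, extended to record the number of centers used from each group, finds an optimal solution in polynomial time.
\end{remark}

\subsection{One-per-group regime}

We now make all groups as small and as uniform as the hardness permits.

\begin{theorem}\label{thm:one}
There is a constant $\lambda_0$ such that, assuming $\p\ne\np$, for any $\epsilon>0$ the one-per-group fair $k$-center problem has no polynomial-time $(3-\epsilon)$-approximation algorithm, even when every group has exactly three points and $U$ is the vertex set of an edge-weighted tree of maximum degree three and doubling dimension at most $\lambda_0$.
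\end{theorem}

\begin{proof}
We may assume that $\epsilon\le 1$ is rational. Start from an instance produced in the proof of Theorem~\ref{thm:trees}, and let $\Delta\ge3$ be the maximum degree of its tree. There are three steps.
($i$)~We obtain groups of size three and requirement one, temporarily allowing several points at one vertex (Claim~\ref{claim:triples}).
($ii$)~We separate these points (Claim~\ref{claim:separate}).
($iii$)~We bound the doubling dimension (Claim~\ref{claim:doubling}).

We call the vertices of the tree \emph{sites}. Until step ($ii$), the distance between two points is the distance between their sites.

\begin{claim}\label{claim:triples}
In polynomial time we can obtain an instance in which every group has three points and requirement one, such that $\opt\le1$ if $\varphi$ is a yes-instance and $\opt\ge3$ if $\varphi$ is a no-instance. The number of points at each site is at least the degree of the site and at most an absolute constant.
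\end{claim}
\begin{proof}
Replace each group $G$ with requirement $r\ge1$ by $r$ groups with requirement $1$. Each of them has $\Delta$ new points at every site of $G$. The sets of sites occupied by admissible sets are the same before and after this step, so the optimum does not change. Every group now has at least three points.

As long as some group $\{q_1,\dots,q_j\}$ has $j\ge4$ points, do the following. Extend the spine by a new site, using an edge of length $3$. Place two new points $e,e'$ at this site, and replace the group by the groups
\[
\{q_1,q_2,e\}\qquad\text{and}\qquad\{e',q_3,\dots,q_j\},
\]
both with requirement $1$. An admissible set of cost at most $1$ extends to the new instance: add $e'$ if it contains $q_1$ or $q_2$, and add $e$ otherwise. Conversely, take an admissible set of cost less than $3$ in the new instance. It contains $e$ or $e'$, since all other points are at distance at least $3$ from them. So it contains at most one of $q_1,\dots,q_j$. Removing $e$ and $e'$ leaves an admissible set of cost less than $3$ in the previous instance.

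A group of size $j$ is turned into groups of size three after $j-3$ such steps. Each original site has at least $\Delta$ points, at most a constant number of points, and degree at most $\Delta$. Each new site has two points and degree at most two.
\end{proof}

\begin{claim}\label{claim:separate}
The points can be made the vertices of an edge-weighted tree of maximum degree three, such that $\opt\le1+\epsilon/3$ if $\varphi$ is a yes-instance and $\opt\ge3$ if $\varphi$ is a no-instance.
\end{claim}
\begin{proof}
Replace each site by a path through its points, with equal edge lengths and total length $\epsilon/6$. Attach the edges that were incident to the site to distinct points of this path. The result is a tree of maximum degree three. No distance has decreased. Two points that were at distance at most $1$ lie at the same site or at adjacent sites, so they are now at distance at most $1+2\cdot\epsilon/6$.
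\end{proof}

\begin{claim}\label{claim:doubling}
The doubling dimension of this tree is bounded by an absolute constant.
\end{claim}
\begin{proof}
Partition the points into blocks $P_1,P_2,\dots$, one for each site of the spine in order. A block consists of the points at that site and in the subtree hanging from it. Each block is connected and has at most $M$ points, for an absolute constant $M$. The only edges between blocks join consecutive blocks and have length at least $1$. All edges have length at most $3$. Hence a ball of radius $\rho$ lies within at most $2\rho+1$ consecutive blocks, and any $j$ consecutive blocks have diameter at most $3Mj$.

If $\rho<6M$, the ball has at most $(12M+1)M$ points. Otherwise, split the blocks that contain it into runs of $\lfloor\rho/(6M)\rfloor\ge\rho/(12M)$ consecutive blocks, where the last run may be shorter. Each run has diameter at most $\rho/2$, and there are at most $12M(2\rho+1)/\rho+1\le24M+3$ runs. In both cases a constant number of balls of radius $\rho/2$ suffice.
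\end{proof}

Since $(3-\epsilon)(1+\epsilon/3)<3$, a $(3-\epsilon)$-approximation algorithm would distinguish the two cases of Claim~\ref{claim:separate}. By Fact~\ref{fact:sat}, this implies $\p=\np$.
\end{proof}

\section{Groups of Size Two}\label{sec:two}

The next result shows that the group size in Theorem~\ref{thm:one} cannot be reduced.

\begin{theorem}\label{thm:two}
Fair $k$-center on tree metrics has a polynomial-time $2$-approximation algorithm when every group has at most two points. Assuming $\p\ne\np$, these instances have no polynomial-time $(2-\epsilon)$-approximation algorithm for any $\epsilon>0$, even if all requirements are $1$.
\end{theorem}

\begin{proof}
We first describe a procedure that takes a radius $\rho$ and either rejects it or returns a solution. We show that it does not reject $\rho=\opt$, and that a returned solution has cost at most $2\rho$ (Claim~\ref{claim:alg}). Running it on all pairwise distances, including $0$, and keeping the best solution gives the algorithm. We then prove the lower bound (Claim~\ref{claim:lower}).

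Say that two points are \emph{close} if their distance is at most $\rho$. In particular, a point is close to itself. Fix a point $o$ and order the points by nondecreasing distance from $o$, writing $u\prec v$. We use one property of tree metrics:
\begin{equation}\label{eq:order}
\text{if $u\prec v$ and $u'\prec v$, and both $u$ and $u'$ are close to $v$, then $u$ and $u'$ are close.}
\end{equation}
Indeed, the four-point condition for trees~\citep{buneman} gives
\[
d(u,u')+d(v,o)\le\max\{d(u,v)+d(u',o),\ d(u',v)+d(u,o)\}\le\rho+d(v,o).
\]

\xhdr{The procedure}
Mark the points of a group as \emph{forced} if its requirement equals its size, and as \emph{forbidden} if its requirement is $0$. All other points are \emph{undecided}. They lie in groups of size two with requirement $1$.
\begin{enumerate}
\item While some point is close to no forced point and to exactly one undecided point, mark that undecided point as forced and the other point of its group as forbidden. Afterwards, reject $\rho$ if some point is close only to forbidden points.
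\item Scan the undecided points in the order $\prec$. If the current point is unmatched and is close to another unmatched undecided point, match the two.
\item The matched pairs and the undecided groups are two matchings, so their union is a bipartite graph on the undecided points. Return the set $S$ formed by one side of a bipartition and the forced points.
\end{enumerate}

\begin{claim}\label{claim:alg}
If $\rho\ge\opt$, the procedure does not reject. If it does not reject, then $S$ is a solution of cost at most $2\rho$.
\end{claim}
\begin{proof}
By induction over step~1, every solution of cost at most $\rho$ contains all forced points and no forbidden point. This proves the first statement. Suppose that the procedure does not reject. Then every point is close to a forced point or to two undecided points. The set $S$ contains exactly one point of each undecided group, so it is a solution. It also contains one point of each matched pair, so every matched point is close to a point of $S$.

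Suppose that $d(u,S)>2\rho$ for some $u$. Then $u$ is close to no forced point and to no matched point. So it is close to two unmatched undecided points $a\prec b$. These are not close to each other, since otherwise step~2 would have matched $a$. In particular $u\ne b$. By \eqref{eq:order} we cannot have $b\prec u$, so $u\prec b$.

The point $b$ is close to no forced point, because $d(u,S)>2\rho$. Hence it is close to an undecided point $g\ne b$. Since $b$ remained unmatched, $g$ was already matched, to some point $g'$, when $b$ was scanned. Thus one of $g,g'$ precedes $b$. If $g\prec b$, put $h:=g$. Otherwise $g'\prec b\prec g$, so $g'$ is close to $b$ by \eqref{eq:order}, and we put $h:=g'$. In both cases $h$ is matched, precedes $b$, and is close to $b$. By \eqref{eq:order}, $u$ is close to $h$. This is a contradiction.
\end{proof}

\begin{claim}\label{claim:lower}
For groups of at most two points and requirements $1$, it is $\np$-hard to distinguish $\opt\le1$ from $\opt\ge2$ on tree metrics.
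\end{claim}
\begin{proof}
Given a formula with three literals per clause, take the spine, the vertices $h_\xi$, and one leaf $a$ for each occurrence, joined by unit edges as in Section~\ref{sec:hardness}. For each clause, add a path with two edges of length $1/2$, whose three vertices $e_a$ correspond to the occurrences $a$ in the clause. Attach this path to the spine by an edge of length $2$. The groups are the single spine vertices, the pairs $\{h_\xi,h_{\neg\xi}\}$, and the pairs $\{a,e_a\}$.

Given a satisfying assignment, open the spine and $h_\xi$ for all true literals $\xi$. In each clause, open $e_a$ for one true occurrence $a$, and open the other two occurrences. This solution has cost at most $1$. Conversely, a solution of cost less than $2$ opens some $e_a$ in each clause. Then $a$ is closed, so its only neighbor $h_\xi$ is open. The literals $\xi$ with $h_\xi$ open therefore form a satisfying assignment.
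\end{proof}

Claims~\ref{claim:alg} and~\ref{claim:lower} prove the theorem.
\end{proof}

\section{Further Related Work}\label{sec:related}

Fair $k$-center was introduced by \citet{kleindessner}. It is the partition matroid case of the matroid center problem, for which \citet{chen} gave a $3$-approximation. \citet{jones} gave a fast $3$-approximation for the fair problem. Our lower bounds apply to matroid center as well, and these algorithms match them.

The closest earlier hardness results are those of \citet{chuzhoy} and \citet{thejaswi}, which give the factor $3$ in general metrics, and that of \citet{chen}, which gives the factor $2$ on the line. Our reduction takes from \citet{chuzhoy} the idea of stacking two gap problems, so that failure on the first leaves many points of the second without a nearby center. Indexing the locations by biased subsets of the alphabet is the biased long code, as used for vertex cover by \citet{dinursafra} and for hypergraph vertex cover by \citet{dgkr}. The list decoding in Claim~\ref{claim:dense} is standard. Replacing a requirement by copies of a group, in Claim~\ref{claim:triples}, is the duplication step used by \citet{thejaswi}. Claim~\ref{claim:lower} is a simple variant of the reduction of \citet{chen}. The new ingredients of our main reduction are the legs, and the two families of selectors and checks, which let the groups replace the cycles of the earlier construction.

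In the supplier formulation, the factor $3$ is optimal in general metrics even without groups~\citep{hs86}. In Euclidean spaces, $k$-supplier has a $(1+\sqrt3)$-approximation~\citep{nss}, but \citet{lee} showed that a partition matroid constraint makes it $\np$-hard to approximate within $3-\epsilon$. Their reduction does not require the suppliers to be served, so it does not apply to the center formulation.

For fair $k$-center in doubling metrics, \citet{ceccarello} use coresets to obtain fast algorithms with factor $3+\epsilon$. Theorem~\ref{thm:one} shows that, for an unbounded number of groups, a bound on the doubling dimension does not in general allow a factor below $3$, even on trees. In Euclidean spaces, \citet{lin} go below the factor $3$ with a fixed-parameter algorithm.

\section{Conclusions}\label{sec:conclusions}

We determined the approximation threshold of fair $k$-center on tree metrics with an unbounded number of groups. Assuming $\p\ne\np$, it is $2$ when groups have at most two points, and $3$ as soon as groups of three points are allowed. The second bound holds for trees of bounded degree and bounded doubling dimension. Hence the factor $3$ cannot be improved on any graph class that contains these trees, including planar graphs and graphs of bounded treewidth, and the $2.5$-approximation for the line does not extend to trees.

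Our results do not settle the Euclidean case. The reduction needs many legs at one location $a$, with $c_\ell$ at distance $3$ from $b_{\ell'}$ for all $\ell\ne\ell'$. In a Euclidean space this would force any two legs to leave $a$ in opposite directions. It would be interesting to know whether this obstruction leads to a polynomial-time algorithm with a factor below $3$ for any number of groups. It would also be interesting to find the smallest doubling dimension, and the smallest degree of unweighted trees, at which the factor $3$ becomes optimal.

\end{document}
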